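# Random swaps find tractable elimination trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Elimination orders of low width are often sought by random local search, but to our knowledge no approximation guarantee in polynomial time has been proved for such a search, even on graphs of bounded treewidth. We prove one. The Metropolis process that swaps consecutive variables and penalizes the number of oversized clusters reaches width $(4+\varepsilon)k+3$ in $n^{O(k/\varepsilon)}$ expected steps. This holds on every graph with $n$ vertices and treewidth at most $k$, from every initial order. The exponent is optimal up to a constant factor: for every additive monotone objective and every fixed temperature, the search can need $\Omega(n^{k-1})$ steps. The obstacle is the uneven number of orders represented by different elimination trees, and it disappears when the search moves on binary trees. There, incremental compilation followed by Metropolis moves at a constant temperature achieves a constant approximation ratio in time $C(k)\,n^{O(1)}$. The analysis on trees applies to every integer-valued symmetric submodular width measure.

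**Keywords:** Bayesian networks; Treewidth estimation; Elimination trees; Simulated annealing; Inference complexity

## 1. Introduction

A Bayesian network (BN) expresses a probability distribution as a product of factors, one per variable. Variable elimination answers queries by summing out the variables in some elimination order (EO), at a cost exponential in the width of that order. The smallest possible width is the treewidth of the moral graph. A learner that must return a tractable network therefore needs a narrow EO for each candidate that it accepts.

Benjumeda, Bielza and Larrañaga [1] proposed to carry this information along during learning. They represent each class of equivalent EOs by a valid elimination tree (ET), update the tree after every arc change, and then reduce its width by swapping nodes with their parents. They prove that the tree remains valid, but they do not bound its width in terms of the treewidth. A tractable candidate is lost whenever the swaps fail to find a narrow tree. The same uncertainty surrounds the annealing heuristics used for EOs since the early 1990s [2,3] and for tensor networks more recently [4].

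This paper asks whether blind local moves are enough. By blind we mean that the search proposes a random move and sees only the resulting cluster sizes. We obtain three results.

- **Random swaps approximate treewidth** (Theorem 1). Simulated annealing at one fixed temperature reaches a constant approximation ratio from any initial order, in polynomial time for each fixed treewidth. Swaps that never increase the width can instead be trapped at width $\Omega(n)$ when the treewidth is three.
- **Redundant orders slow the search** (Theorem 2). No additive monotone objective and no fixed temperature removes the linear dependence of the exponent on the treewidth.
- **Searching on trees avoids this** (Theorem 3). On dtrees, the binary relatives of ETs, incremental compilation with random local moves is a fixed-parameter approximation algorithm.

Section 2 gives the background and reviews earlier work. Section 3 shows that every wide ET has an inexpensive escape route. Section 4 presents the search methods, their guarantees and their use in learning. Section 5 concludes. The three theorems are proved in the appendices.

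## 2. Background

### 2.1. Treewidth and elimination orders

Let $G=(V,E)$ be an undirected graph with $n$ vertices, such as the moral graph of a BN. For $D\subseteq V$, let $N(D)$ be the set of vertices outside $D$ that have a neighbor in $D$. An EO is a sequence $\pi=(v_1,\dots,v_n)$ of all the vertices, with $v_1$ eliminated first.

**Definition 1. (Clusters and width)** Let $D_\pi(v_i)$ be the component of $G[\{v_1,\dots,v_i\}]$ that contains $v_i$, and let $c_\pi(v)=|N(D_\pi(v))|$. The cluster of $v$ is $\{v\}\cup N(D_\pi(v))$. The width of $\pi$ is $\max_v c_\pi(v)$, and the treewidth $\mathrm{tw}(G)$ is the minimum width of an EO.

These are the clusters produced by variable elimination [5]. Restricting $G$ and $\pi$ to a subset of the vertices cannot increase any value $c_\pi(v)$. We omit $\pi$ when it is clear.

**Definition 2. (Balanced separator)** Given $W\subseteq V$, a set $Q\subseteq V$ is $W$-balanced if each component of $G-Q$ contains at most $|W|/2$ vertices of $W$.

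We use two standard facts [6, Lemmas 7.19 and 7.20]. If $\mathrm{tw}(G)\le k$ and $W\subseteq V$, then:

- **(S1)** There is a $W$-balanced set of at most $k+1$ vertices.
- **(S2)** There are sets $V_1,V_2$ with union $V$ and $|V_1\cap V_2|\le k+1$ such that no edge joins $V_1\setminus V_2$ to $V_2\setminus V_1$, and each of these two differences contains at most $2|W|/3$ vertices of $W$.

### 2.2. Treewidth estimation

Treewidth is NP-hard to compute, but it can be found in time $O(n^{k+2})$ [7] or $2^{O(k^3)}n$ [8], and approximated within a factor of two in time $2^{O(k)}n$ [9]. An approximate decomposition can also be maintained under edge updates [10]. These dedicated algorithms have better bounds than ours. Our results concern the generic search methods, whose guarantees have been missing.

Such methods include simulated annealing [2], genetic algorithms [11] and tabu search [12]. Klemm [3] studies the same moves as our Algorithm 1, with other objectives. Kalachev et al. [4] anneal contraction trees by local rotations. The evidence in these works is experimental.

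### 2.3. Previous work on guarantees for local search

The general theory of annealing gives convergence in the limit [13], without a polynomial bound on the time. Polynomial bounds are known for particular problems, notably approximate maximum matching [14,15].

The closest structural results are those of Korhonen [9] and of Fomin and Korhonen [16], which build on an uncrossing technique of Thomas [17] and of Bellenbaum and Diestel [18]. Their algorithms compute a separator by dynamic programming and use it to rebuild an arbitrarily large part of a decomposition in one step. Our Lemmas 1 and 5 are versions of their uncrossing arguments, and Lemma 4 follows their existence arguments. Lemma 3 combines canonical paths [15] with a counting argument of Peierls type. Our contribution is to break the rebuilding step into elementary moves in such a way that an unguided process carries it out.

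## 3. Elimination trees

### 3.1. Properties of elimination trees

The valid ET of $\pi$ makes the earliest vertex of $N(D(v))$ the parent of $v$. We leave out the artificial root and the factor leaves used in [1], so the tree may be a forest. The following properties are standard [19].

- **(T1)** The set $D(v)$ consists of $v$ and its descendants. Every vertex of $N(D(v))$ is a proper ancestor of $v$, and proper ancestors are eliminated after $v$.
- **(T2)** If $p$ is the parent of $v$, then $N(D(v))\subseteq N(D(p))\cup\{p\}$, and hence $c(v)\le c(p)+1$. A root has $c=0$, and there is one root per component of $G$.

Transposing two consecutive variables of $\pi$ performs the swap of [1] if the second is the parent of the first. Otherwise it leaves the ET unchanged. Every sequence of swaps can be realized by such transpositions.

The optimization method of [1] accepts a swap only if the width does not grow. This rule can fail badly, whichever swaps are tried.

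**Proposition 1.** *For every $q\ge4$ there is a BN with $4q+3$ variables and treewidth three, and a valid ET of width $q$, from which no narrower ET can be reached without exceeding width $q$.*

**Proof.** Take parentless variables $h_1,h_2,h_3,x_1,\dots,x_q$, and give each pair $(h_i,x_j)$ its own common child. The moral graph is $K_{3,q}$ with a triangle on each edge. Eliminating the children, then the $h_i$, and then the $x_j$ gives width $q$.

Count the variables $h_i$ that precede all the $x_j$. This number is initially three, and it changes by at most one per transposition. It is zero in any order of width less than $q$. When it equals one, the first $x_j$ has $c\ge(q-1)+2>q$. □

### 3.2. Oversized clusters

Fix integers $1\le g\le k$, and put
$$m=k+1+g,\qquad b=3k+g+2 .$$

**Definition 3. (Oversized cluster)** A variable $v$ and its cluster are oversized if $c_\pi(v)\ge b$. We write $H(\pi)$ for the number of oversized variables.

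We show that $H$ can be reduced in any wide order by postponing at most $k+1$ variables. The first lemma ensures that postponing them does no harm elsewhere.

**Lemma 1.** *Let $Q$ be a $W$-balanced set of minimum size. If $D\cap W=\emptyset$ and $C$ is a component of $G[D\setminus Q]$, then $|N(C)|\le|N(D)|$.*

**Proof.** Let $Q'=(Q\setminus D)\cup(N(D)\setminus N(C))$, and let $K$ be the component of $G-Q$ that contains $C$. We first check that $Q'$ is $W$-balanced.

A component of $G-Q'$ that avoids $D$ also avoids $Q$, so it lies in a component of $G-Q$.

For the other components, note that $N(K\cup D)\subseteq Q'$. Indeed, take $y\in N(K\cup D)$. If $y$ is adjacent to $K$, then $y\in Q\setminus D$. Otherwise $y\in N(D)\setminus N(C)$. Thus a component of $G-Q'$ that meets $D$ lies in $K\cup D$, and all its vertices of $W$ lie in $K$.

Minimality now gives $|Q'|\ge|Q|$, so $|Q\cap D|\le|N(D)\setminus N(C)|$. The lemma follows because $N(C)\subseteq(Q\cap D)\cup(N(D)\cap N(C))$. □

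**Lemma 2.** *Suppose that $\mathrm{tw}(G)\le k$ and that $\pi$ has width greater than $4k+2g+1$. There is a sequence of at most $n^2$ transpositions of consecutive variables, starting at $\pi$, such that:*

1. *Every order $\sigma$ in the sequence has $H(\sigma)\le H(\pi)+k+2$.*
2. *The last order has at most $H(\pi)-g$ oversized variables.*
3. *Every order $\sigma$ in the sequence has an interval of at most $k+2$ positions such that the variables outside it have the same relative order as in $\pi$.*

**Proof.** Some vertex $x$ has $c(x)\ge4k+2g+2=b+m-1$. Let $u$ be its nearest ancestor with $c(u)\le b$. By (T2), $c(u)=b$, and the path from $u$ down to $x$ has at least $m$ vertices. All of them are oversized. Let $P$ be the first $m$ vertices of this path, and put
$$W=N(D(u))\cup P,\qquad |W|=b+m .$$
Choose a $W$-balanced set $Q$ of minimum size. By (S1), $|Q|\le k+1$.

Write $u=v_j$ and $S=Q\cap\{v_1,\dots,v_j\}$. For $i=1,\dots,j$ in turn, if $v_i\notin S$, move $v_i$ to the left past the members of $S\cap\{v_1,\dots,v_{i-1}\}$. At that moment these members form a block immediately before $v_i$. This takes at most $n^2$ transpositions in total. The block and the moving variable occupy the interval required in part 3.

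Consider an order $\sigma$ reached while $v_i$ is moving. A variable $v_r$ with $r>i$ has the same set of earlier variables as in $\pi$, so its cluster is unchanged. A variable $v\notin S$ that has finished moving has lost exactly its earlier variables in $Q$. Hence
$$D_\sigma(v)\text{ is the component of }v\text{ in }G[D_\pi(v)\setminus Q].\tag{1}$$

Suppose that this variable $v$ is not in $P$. Every vertex of $W$, and every ancestor of such a vertex, either lies in $P$ or comes after $u$. So $D_\pi(v)\cap W=\emptyset$, and Lemma 1 gives $c_\sigma(v)\le c_\pi(v)$. The variables of $P$ were already oversized. Thus only $v_i$ and the members of $S$ can have become oversized, which proves part 1.

Now let $\sigma$ be the last order, and take $v\in P\setminus S$. By (T2), $N(D_\pi(v))\subseteq W\setminus\{v\}$. By (1), each neighbor of $D_\sigma(v)$ is therefore either in $Q$ or a vertex of $W\setminus\{v\}$ in the same component of $G-Q$ as $v$. Consequently,
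$$c_\sigma(v)\le(k+1)+\frac{b+m}{2}-1=b-\frac12 .$$
So no variable of $P\setminus S$ remains oversized, and $H(\sigma)\le H(\pi)-m+(k+1)=H(\pi)-g$. □

The postponed variables may acquire very large clusters along the way. Counting oversized clusters charges each of them only one unit, however wide the current tree is. This is what allows an arbitrary initial order.

## 4. Searching for elimination trees

### 4.1. Optimization in the space of orders

Algorithm 1 is the Metropolis process for $H$. It never computes the separator used in Lemma 2.

> **Input:** Graph $G$, any EO $\pi$, integers $1\le g\le k$
> **Output:** An EO of width at most $4k+2g+1$
>
> 1. Set $\lambda=(4n^{k+4})^{-1/g}$.
> 2. While the width of $\pi$ exceeds $4k+2g+1$:
>    - With probability $1/2$, let $\sigma=\pi$. Otherwise obtain $\sigma$ by transposing a uniformly random pair of consecutive variables.
>    - Replace $\pi$ by $\sigma$ with probability $\min\{1,\lambda^{H(\sigma)-H(\pi)}\}$.
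> 3. Return $\pi$.

**Algorithm 1:** Optimization by random swaps.

**Theorem 1.** *If $\mathrm{tw}(G)\le k$, then Algorithm 1 stops after $n^{O(k^2/g)}$ expected iterations, for every initial order.*

**Proof.** See Appendix A. □

For $0<\varepsilon\le2$, the choice $g=\lceil\varepsilon k/2\rceil$ gives width at most $(4+\varepsilon)k+3$ in $n^{O(k/\varepsilon)}$ iterations. The choice $g=1$ gives width at most $4k+3$ in $n^{O(k^2)}$ iterations.

### 4.2. The cost of redundancy

Could another objective make the exponent independent of $k$? For a nondecreasing function $\varphi:\{0,\dots,n\}\to\mathbb R$, define
$$H_\varphi(\pi)=\sum_v\varphi(c_\pi(v)).$$
The $\varphi$-process uses the proposals of Algorithm 1 and accepts them with probability $\min\{1,e^{H_\varphi(\pi)-H_\varphi(\sigma)}\}$. The temperature is absorbed into $\varphi$. This family covers $H$, the fill-in and the total table size of binary variables, each at every fixed temperature.

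**Theorem 2.** *Fix $q>k\ge2$. For every sufficiently large $n$ and every nondecreasing $\varphi$, there are an $n$-vertex graph of treewidth at most $k$ and an EO of width at most $q$ from which the $\varphi$-process needs $\Omega(n^{k-1})$ expected iterations to reach width less than $q$. The implied constant depends only on $k$ and $q$.*

**Proof.** See Appendix B. □

At high temperature the process fails because narrow orders are too rare. At low temperature, the initial ET in the proof is only $kq$ swaps away from an optimal one. The search is slow because the trees that it must cross represent far fewer orders than the initial tree. This gives a quantitative reason for the proposal in [1] to search among trees.

### 4.3. Optimization in the space of dtrees

Let $F$ be a set of $n\ge4$ factors. Their interaction graph joins two variables when they occur in a common factor. For a BN, it is the moral graph. The *separator function* of the factors is
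$$f(Z)=\text{the number of variables occurring both in }Z\text{ and in }F\setminus Z,\qquad Z\subseteq F .$$

It is an example of a *connectivity function*: an integer-valued function with $f(\emptyset)=0$, $f(Z)=f(F\setminus Z)$ and
$$f(X\cap Y)+f(X\cup Y)\le f(X)+f(Y).\tag{2}$$
Other examples are the edge cut and cut-rank functions of a graph, which define carving width and rank-width.

**Definition 4. (Dtree)** A dtree $T$ is a tree with leaf set $F$ whose inner nodes have degree three. Each edge $e$ divides $F$ into two parts, and $f(e)$ is the value of $f$ on either part. The separator width of $T$ is $\max_e f(e)$. Its minimum over all dtrees is the branchwidth $\mathrm{bw}(f)$.

These are the dtrees of Darwiche [20] with the root suppressed.

**Definition 5. (Exchange)** Let $a,p,\dots,p',a'$ be a path of three or four edges in $T$. The exchange along this path replaces the edges $ap$ and $a'p'$ by $ap'$ and $a'p$.

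An exchange swaps a subtree with its uncle or with its cousin. It changes only the bipartitions of the one or two middle edges of the path. A dtree has at most $16n$ such paths.

We consider two objectives:
$$\mathrm{cost}_1(T)=\sum_e2^{f(e)},\qquad \mathrm{cost}_2(T)=\sum_{z\text{ inner}}\ \prod_{e\ni z}h(f(e)),\quad h(x)=\max\{2x,1\}.$$
For binary variables, the first is the total size of the messages passed along $T$.

> **Input:** Connectivity function $f$, dtree $T$, objective $\mathrm{cost}$
> **Output:** The next dtree
>
> 1. Let $w$ be the separator width of $T$.
> 2. Select a path of three or four edges, each with probability $1/(32n)$. With the remaining probability, return $T$.
> 3. Let $T'$ be the result of the exchange. If a middle edge has value at least $w$ in $T'$, return $T$.
> 4. Return $T'$ with probability $\min\{1,2^{24(\mathrm{cost}(T)-\mathrm{cost}(T'))}\}$, and $T$ otherwise.

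**Algorithm 2:** One iteration of optimization by random exchanges.

As in [1], the width never increases. The temperature is an absolute constant, and the iteration does not use $k$.

**Theorem 3.** *Iterate Algorithm 2 from any dtree of separator width $w$.*

*(a) With $\mathrm{cost}_1$, the separator width falls to at most $4\,\mathrm{bw}(f)$ within $2^{O(w2^w)}n^5\log n$ expected iterations.*

*(b) If $f$ is the separator function of factors whose interaction graph has treewidth at most $k$, it falls to at most $3(k+1)$ within the same bound.*

*(c) If, in addition, each variable occurs in at most $\Delta$ factors, then with $\mathrm{cost}_2$ it falls to at most $3(k+1)$ within $2^{O(\Delta w^4)}n^5\log n$ expected iterations.*

**Proof.** See Appendix C. □

Tensor networks in which each index joins two tensors are covered by (c) with $\Delta=2$. Theorem 2 also starts from bounded width, so it excludes any bound of this form for the $\varphi$-processes.

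### 4.4. Learning tractable networks from data

Incremental compilation keeps the initial width in Theorem 3 small.

**Corollary 1.** *Fix $k$ and $0<\delta\le1/2$. Consider a score+search method that starts from the empty network and adds, removes or reverses one arc at a time. Using $2^{2^{O(k)}}n^5\log n\log(1/\delta)$ iterations of Algorithm 2 per candidate, it can test tractability so that:*

- *Every accepted candidate comes with a valid ET of width less than $\frac92(k+1)$.*
- *Each candidate of treewidth at most $k$ passes the test with probability at least $1-\delta$.*

**Proof.** Maintain a dtree of separator width at most $3(k+1)$ over the $n$ factors. For the empty network, any dtree will do. Adding an arc raises each value of $f$ by at most one, and removing an arc raises none. So each candidate starts with $w\le3k+4$.

Run Algorithm 2 with $\mathrm{cost}_1$, and let the candidate pass if its separator width becomes at most $3(k+1)$. Otherwise keep the previous network and dtree. Suppose that the candidate has treewidth at most $k$. By Theorem 3(b) and Markov's inequality, a run of twice the stated expected length succeeds with probability at least $1/2$. Since the width never increases, $\lceil\log_2(1/\delta)\rceil$ consecutive runs suffice.

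To obtain the ET, label each leaf with the variables of its factor. Label each inner node with the variables counted by at least one of its three edges. This is a tree decomposition of the moral graph. Each variable at an inner node is counted by at least two of the edges, so that label has size at most $\frac92(k+1)$. A leaf label has size at most $3k+4$, because each parent also occurs in its own factor. The decomposition yields an EO of the required width, and hence a valid ET [1, Proposition 1]. □

Inserting the arcs of a given BN one at a time gives a fixed-parameter, constant-factor approximation of its treewidth that uses only random local moves.

## 5. Conclusions and future research

Random local moves can replace the separator computations of treewidth approximation algorithms. Among orders, a constant ratio is reached from any start in time $n^{O(k)}$, and the linear exponent is necessary for additive monotone objectives at a fixed temperature. Among dtrees, incremental compilation makes the exponent independent of $k$.

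The bounds are large, and we have not evaluated the methods experimentally. They certify the tractability test used during learning, but they do not guarantee that the learner finds the highest-scoring network.

It remains open whether a local process can achieve time $2^{O(k)}n^{O(1)}$, and whether a varying temperature can evade Theorem 2. It would also be useful to obtain a fixed-parameter bound for swaps on valid ETs themselves.

## Appendix A. Proof of Theorem 1

The following lemma turns escape routes into a bound on the search time. It does not require the process to mix rapidly.

**Lemma 3.** *Let $M$ be the transition matrix of a finite Markov chain with $M(x,x)\ge1/2$ for all $x$. Let $U$ be a set of states, with positive weights $\mu$ satisfying $\mu(x)M(x,y)=\mu(y)M(y,x)$ on $U$.*

*For each $x\in U$, let $\gamma_x$ be a path from $x$ with at most $\ell$ transitions, whose states, except possibly the last, lie in $U$. Suppose that:*

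*(i) For every $y\in U$, the states $x$ whose paths end at $y$ have total weight at most $\mu(y)/4$.*

*(ii) For every transition $(z,z')$ with $z\in U$, the states $x$ whose paths use it have total weight at most $\rho\,\mu(z)M(z,z')$, counted with multiplicity.*

*Then the expected time to leave $U$ from $x_0\in U$ is at most*
$$1+8\ell\rho\left(1+\ln\frac{\mu(U)}{\mu(x_0)}\right).$$

**Proof.** Let $\psi$ be a real function that vanishes outside $U$. Put
$$\|\psi\|^2=\sum_{x\in U}\mu(x)\psi(x)^2,\qquad \mathcal D=\sum_{z\in U}\sum_{z'}\mu(z)M(z,z')(\psi(z)-\psi(z'))^2 .$$
If $\gamma_x$ ends at $y$, the Cauchy–Schwarz inequality gives
$$\psi(x)^2\le2\psi(y)^2+2\ell\sum_{(z,z')\in\gamma_x}(\psi(z)-\psi(z'))^2 .$$
Multiply by $\mu(x)$ and sum over $x$. By (i) and (ii), $\|\psi\|^2\le\frac12\|\psi\|^2+2\ell\rho\,\mathcal D$.

The restriction $M_U$ of $M$ to $U$ is self-adjoint with respect to $\mu$. Expanding the square in $\mathcal D$ shows that
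$$\langle\psi,(I-M_U)\psi\rangle\ge\frac{\mathcal D}{2}\ge\frac{\|\psi\|^2}{8\ell\rho}.$$
The eigenvalues of $M_U$ are nonnegative because $M(x,x)\ge1/2$. Hence they lie in $[0,1-1/(8\ell\rho)]$.

The probability of remaining in $U$ for $t$ steps is therefore
$$(M_U^t\mathbf 1)(x_0)\le\sqrt{\mu(U)/\mu(x_0)}\;e^{-t/(8\ell\rho)}.$$
Summing the minimum of this bound and $1$ over $t\ge0$ proves the lemma. □

**Proof of Theorem 1.** Let $U$ contain the orders of width greater than $4k+2g+1$, and put $\mu(\pi)=\lambda^{H(\pi)}$. Use the paths of Lemma 2, stopping a path early if it leaves $U$. Thus $\ell=n^2$.

An order $\sigma$ lies on the paths of at most $n^{k+4}$ orders $\pi$. Indeed, by part 3 of Lemma 2, we can recover $\pi$ from an interval of $\sigma$ and the original positions of the variables in it. There are at most $n^2$ choices for the interval and $n^{k+2}$ for the positions. No path repeats an order, since each transposition creates a new inversion relative to $\pi$.

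If the path of $\pi$ ends at $\sigma\in U$, part 2 gives
$$\mu(\pi)\le\lambda^g\mu(\sigma)=\frac{\mu(\sigma)}{4n^{k+4}}.$$
This proves (i).

If the path uses the transition $(\sigma,\sigma')$, part 1 gives
$$\mu(\sigma)M(\sigma,\sigma')=\frac{\min\{\mu(\sigma),\mu(\sigma')\}}{2(n-1)}\ge\frac{\lambda^{k+2}\mu(\pi)}{2n}.$$
So (ii) holds with $\rho=2n^{k+5}(4n^{k+4})^{(k+2)/g}$.

Finally, $\ln(\mu(U)/\mu(\pi))\le\ln n!+n\ln(1/\lambda)=O(kn\log n)$. Since $g\le k$, Lemma 3 gives the bound $n^{O(k^2/g)}$. □

## Appendix B. Proof of Theorem 2

Every order has one variable with $c=0$ in each component. We may therefore assume that $\varphi(0)=\varphi(1)=0$, as this changes $H_\varphi$ only by a constant.

Let $\nu\propto e^{-H_\varphi}$ be the stationary distribution. If the process starts from $\nu$ conditioned on a set $\mathcal A$, then at any time it lies in a set $\mathcal C$ with probability at most $\nu(\mathcal C)/\nu(\mathcal A)$. By a union bound, some start in $\mathcal A$ needs expected time at least
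$$\frac12\left\lfloor\frac{\nu(\mathcal A)}{2\nu(\mathcal C)}\right\rfloor\tag{3}$$
to reach $\mathcal C$.

*Case 1: $\varphi(q)\le1$.* Take $\lfloor n/(q+1)\rfloor$ disjoint stars with $q$ leaves each, and add isolated vertices to reach size $n$. Every order has width at most $q$.

Under $\nu$, the relative orders of the stars are independent. Each center precedes all its leaves with probability at least $e^{-(q+1)}/(q+1)$, and it then has $c=q$. The set $\mathcal C$ of orders of width less than $q$ thus has probability $e^{-\Omega(n)}$. Apply (3) with $\mathcal A$ containing all orders.

*Case 2: $\varphi(q)>1$.* Take a complete bipartite graph between $k$ hubs and a set $X$ of $q$ vertices. Attach $a=\lfloor(n-k-q)/q\rfloor$ leaves to each vertex of $X$, and add isolated vertices to reach size $n$. The treewidth is $k$.

Let $\mathcal A$ contain the orders in which $X$ occupies the last $q$ positions. They form a fraction at least $n^{-q}$ of all orders. Each has width $q$ and objective value
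$$E_0=k\varphi(q)+\sum_{i<q}\varphi(i).$$

Let $\mathcal C$ contain the orders in which exactly one hub precedes all of $X$. As in Proposition 1, a process starting in $\mathcal A$ must visit $\mathcal C$ before its width falls below $q$.

Consider an order in $\mathcal C$. Its restriction to the hubs and $X$ has the values $q,\ q+k-2,\ q+k-3,\dots,0$. These vertices therefore contribute at least $E_0$ to the objective. If $j_x$ leaves of $x\in X$ come after $x$, their values are at least $j_x-1,\dots,0$, respectively. Hence
$$H_\varphi\ge E_0+\sum_{x\in X}(j_x-q)\qquad\text{on }\mathcal C.$$

Generate a uniform order by drawing independent uniform numbers $s_v\in[0,1]$ and sorting them in decreasing order. Condition on $(s_x)_{x\in X}$. The event $\mathcal C$ and the numbers $j_x$ are then independent, with
$$\Pr(\mathcal C)\le k\Big(\max_{x\in X}s_x\Big)^{k-1},\qquad \mathbb E\,e^{-j_x}=\big(1-(1-e^{-1})s_x\big)^a\le e^{-as_x/2}.$$
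It follows that
$$\frac{\nu(\mathcal C)}{\nu(\mathcal A)}\le k\,e^{q^2}n^q\int_{[0,\infty)^X}\Big(\max_xs_x\Big)^{k-1}e^{-a\sum_xs_x/2}\,ds .$$
After rescaling each coordinate by $a$, the integral is $O(a^{-q-k+1})$. Since $a=\Theta(n)$, the ratio is $O(n^{1-k})$, and (3) completes the proof. □

## Appendix C. Proof of Theorem 3

Write $\overline Z=F\setminus Z$. Symmetry and (2) imply that $f$ is nonnegative and subadditive, and that
$$f(X\setminus Y)+f(Y\setminus X)\le f(X)+f(Y).\tag{4}$$

Let $T$ have separator width $w$, and fix an edge $e_0$ with bipartition $(W,\overline W)$ and $f(W)=w$. Call $A\subseteq F$ a *split* if $f$ is less than $w$ on each of the five sets
$$A,\quad W\cap A,\quad W\setminus A,\quad\overline W\cap A,\quad\overline W\setminus A .$$

**Lemma 4.** *A split exists if $w>4\,\mathrm{bw}(f)$. In the setting of Theorem 3(b), a split exists if $w>3(k+1)$.*

**Proof.** For the first statement, put $t=\mathrm{bw}(f)$ and suppose that there is no split. Call $C$ large if $f(C\cap W)\ge w$ or $f(C\cap\overline W)\ge w$. Each edge of an optimal dtree then has a large side, and we orient the edge toward one. Singletons are not large, so some inner node has three incoming edges. These give a partition $F=D_1\cup D_2\cup D_3$ in which every $\overline{D_i}$ is large.

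If $f(\overline{D_i}\cap W)\ge w$, then (2) and symmetry give $f(D_i\cap\overline W)\le t$. By (4), $f(D_i\cap W)\le2t$. The same holds with $W$ and $\overline W$ interchanged. So for one of these two sets, the values on its intersections with $D_1,D_2,D_3$ sum to at most $4t$. Subadditivity gives $w\le4t$, a contradiction.

For the second statement, apply (S2) to the $w$ variables counted by $f(W)$. The variables of a factor form a clique, so they all lie in $V_1$ or all lie in $V_2$. Let $A$ be the set of factors contained in $V_1$. Then $f(A)\le k+1$.

A variable counted by $f(W\cap A)$ either lies in $V_1\cap V_2$, or lies in $V_1\setminus V_2$ and is counted by $f(W)$. Hence $f(W\cap A)\le k+1+2w/3<w$. The other three sets are handled in the same way. □

Root $T$ by subdividing $e_0$, and identify each node with the set of leaves below it. The root is $F$, and its children are $W$ and $\overline W$. A node is *mixed* if it meets both $A$ and $\overline A$. Choose a split $A$ with the fewest mixed nodes. Both $W$ and $\overline W$ are mixed, by the definition of a split.

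**Lemma 5.** *Every mixed node $Z\ne F$ satisfies $f(Z\cap A)<f(Z)$ and $f(Z\setminus A)<f(Z)$.*

**Proof.** By symmetry, it suffices to rule out that $Z\subseteq W$ and $f(Z\cap A)\ge f(Z)$. In that case let $A'=A\cup Z$.

Applying (2) to $A,Z$ gives $f(A')\le f(A)$. Applying it to $W\cap A,Z$ gives $f(W\cap A')\le f(W\cap A)$. Applying (4) to $W\setminus A,Z$ gives $f(W\setminus A')\le f(W\setminus A)$. The two subsets of $\overline W$ are unchanged, so $A'$ is a split.

No node becomes mixed, and $Z$ ceases to be mixed. This contradicts the choice of $A$. □

### The escape route

Process the mixed nodes other than $F$ in postorder. Where there are two mixed children, visit first the one with more mixed descendants. Processing a node $Z$ gives it the children $Z\cap A$ and $Z\setminus A$. If its original children are $X$ and $Y$, this is done as follows.

- If neither child is mixed, no move is needed.
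- If only $X$ is mixed and $Y\subseteq A$, exchange the subtrees $X\setminus A$ and $Y$. The case $Y\subseteq\overline A$ is symmetric.
- If both are mixed, exchange the subtrees $X\setminus A$ and $Y\cap A$.

Finally, exchange $W\setminus A$ and $\overline W\cap A$. This replaces $e_0$ by an edge of value $f(A)$.

The route has at most $n$ exchanges. By Lemma 5, each new edge has value less than $w$, so no exchange is rejected in line 3 of Algorithm 2.

Suppose that $r\ge1$ nodes have been processed. Call a processed node a *front* if its parent in $T$ has not been processed. List the fronts as $Z_1,\dots,Z_p$ in the order of processing. For $i<p$, all later fronts lie in the subtree of the sibling of $Z_i$, which has at most as many mixed nodes as the subtree of $Z_i$. This has two consequences.

- **(R1)** We have $r\ge2^{p-1}$.
- **(R2)** The subtree of $T$ at the parent of $Z_1$ contains all the processed nodes, and it has at most $2r+1$ mixed nodes.

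The next two lemmas show that the gain along a route outweighs the number of routes that can merge with it.

**Lemma 6.** *After $r\ge1$ nodes have been processed, the current cost is at most $\mathrm{cost}(T)+J-r/2$. This also holds after the final exchange. Here $J=O(w2^w)$ for $\mathrm{cost}_1$, and $J=O(\Delta w^4)$ for $\mathrm{cost}_2$ in the setting of Theorem 3(c).*

**Proof.** Let $d(Z)$ be the number of mixed children of $Z$ in $T$.

*First objective.* Put $L=2^w$. Processing $Z$ removes the edges above its mixed children and creates $d(Z)$ edges of value at most $f(Z)-1$. Every processed node other than a front has had its edge removed. The change in cost is therefore at most
$$pL-\sum_{Z\text{ processed}}(2-d(Z))\,2^{f(Z)-1}\le pL-r .$$
Here we used $f(Z)\ge1$, from Lemma 5, and $\sum_Zd(Z)=r-p$.

*Second objective.* Put $L=(2w)^3$. The term of a processed node $Z$ with original children $X,Y$ was $h(f(X))\,h(f(Y))\,h(f(Z))$. Compare it with the sum of the terms of the $d(Z)$ nodes created by processing $Z$. In addition, each front contributes a term of at most $L$. All other terms are unchanged.

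If $d(Z)\le1$, the comparison shows a decrease of at least one, by Lemma 5.

For $d(Z)=2$, call a node $Y$ clean if no variable occurs in both $Y\cap A$ and $Y\setminus A$. If a child $Y$ is clean, then $f(Y\cap A)+f(Y\setminus A)=f(Y)$. Both summands are positive by Lemma 5, so the same identity holds after applying $h$. The two new terms then sum to at most
$$h(f(X)-1)\,h(f(Y))\,h(f(Z)-1),$$
which is again a decrease of at least one.

If neither child is clean, the increase is at most $L$. There are fewer such nodes than there are minimal unclean nodes. The latter are disjoint, and each contains a factor with one of the fewer than $w$ variables counted by $f(A)$. So there are at most $\Delta w$ of them. The total change in cost is thus at most $pL-r+\Delta w(L+1)$.

*Both objectives.* The final exchange adds at most $2L$. By (R1) and the inequality $\log_2x\le x$,
$$pL\le L\log_2(2r)\le L\log_2(4L)+r/2 .$$
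The stated bounds follow. □

**Lemma 7.** *Fix $W$, $r\ge1$ and a dtree $T^*$ containing the bipartition $(W,\overline W)$. At most $2n\cdot36^{2r+1}$ initial dtrees lead to $T^*$ after $r$ nodes have been processed.*

**Proof.** Root $T^*$ at this bipartition. The parent of $Z_1$ is unprocessed, so it is one of the fewer than $2n$ nodes of $T^*$. Starting there, we undo the processing from the top down, visiting the mixed nodes of the original tree. Children are ordered by their smallest leaf in a fixed numbering of $F$.

At each visited node, we specify how to restore its original children. We do nothing, or exchange one of at most four grandchildren with its uncle, or exchange one of at most four pairs of cousins. We then specify which of the two restored children are mixed. This gives at most $9\cdot4=36$ choices per node.

By (R2), at most $2r+1$ nodes are visited, and the whole initial tree is recovered. □

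**Proof of Theorem 3.** Divide the run into phases. During a phase, the separator width $w$ and the family of bipartitions of value $w$ remain fixed. Algorithm 2 never adds a bipartition to this family, so there are fewer than $2n$ phases for each value of $w$.

Consider a phase in which $w$ exceeds the target width. Let $U$ contain all dtrees with this width and this family of bipartitions. Fix one member $(W,\overline W)$ of the family, and put $\mu(T)=2^{-24\,\mathrm{cost}(T)}$.

Each exchange is undone by an exchange, so the proposals are symmetric. An allowed exchange that stays in $U$ has middle edges of value less than $w$ both before and after the move. Its reverse is therefore allowed, and detailed balance holds on $U$. The holding probability is at least $1/2$.

For each $T\in U$, use the escape route constructed above, stopping when it first leaves $U$. Lemma 4 ensures that the route exists, and its final exchange ensures that it leaves $U$. Thus condition (i) of Lemma 3 is vacuous, and we may take $\ell=n$.

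Suppose that the route of $T$ uses a transition $(T_1,T_2)$ after $r$ nodes have been processed. Then $r\ge1$, and Lemma 6 gives
$$\mu(T)\le2^{24J-12r}\min\{\mu(T_1),\mu(T_2)\}\le32n\,2^{24J-12r}\mu(T_1)M(T_1,T_2).$$
By Lemma 7, condition (ii) holds with
$$\rho=64n^2\,2^{24J}\sum_{r\ge1}36^{2r+1}2^{-12r}=O(n^22^{24J}),$$
where the series converges because $36^2<2^{12}$.

There are $n^{O(n)}$ dtrees, and each one in $U$ has cost $O(nL)$. Hence $\ln(\mu(U)/\mu(T))=O(n\log n+nL)$. By Lemma 3, the phase has expected length $2^{O(J)}n^4\log n$.

Summing over the phases and over the decreasing values of $w$, with the values of $J$ from Lemma 6, proves (a), (b) and (c). □

## References

[1] M. Benjumeda, C. Bielza, P. Larrañaga, Learning tractable Bayesian networks in the space of elimination orders, Artif. Intell. 274 (2019) 66–90.

[2] U. Kjærulff, Optimal decomposition of probabilistic networks by simulated annealing, Stat. Comput. 2 (1992) 7–17.

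[3] K. Klemm, Tree decompositions of real-world networks from simulated annealing, arXiv:2004.13514, 2020.

[4] G. Kalachev, P. Panteleev, M.-H. Yung, Multi-tensor contraction for XEB verification of quantum circuits, arXiv:2108.05665, 2021.

[5] D.J. Rose, R.E. Tarjan, G.S. Lueker, Algorithmic aspects of vertex elimination on graphs, SIAM J. Comput. 5 (1976) 266–283.

[6] M. Cygan et al., Parameterized Algorithms, Springer, 2015.

[7] S. Arnborg, D.G. Corneil, A. Proskurowski, Complexity of finding embeddings in a k-tree, SIAM J. Algebraic Discrete Methods 8 (1987) 277–284.

[8] H.L. Bodlaender, A linear-time algorithm for finding tree-decompositions of small treewidth, SIAM J. Comput. 25 (1996) 1305–1317.

[9] T. Korhonen, A single-exponential time 2-approximation algorithm for treewidth, in: Proceedings of FOCS, 2021.

[10] T. Korhonen, Dynamic treewidth in logarithmic time, arXiv:2504.02790, 2025.

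[11] P. Larrañaga, C.M. Kuijpers, M. Poza, R.H. Murga, Decomposing Bayesian networks: triangulation of the moral graph with genetic algorithms, Stat. Comput. 7 (1997) 19–34.

[12] F. Clautiaux, A. Moukrim, S. Nègre, J. Carlier, Heuristic and metaheuristic methods for computing graph treewidth, RAIRO Oper. Res. 38 (2004) 13–26.

[13] B. Hajek, Cooling schedules for optimal annealing, Math. Oper. Res. 13 (1988) 311–329.

[14] G.H. Sasaki, B. Hajek, The time complexity of maximum matching by simulated annealing, J. ACM 35 (1988) 387–403.

[15] M. Jerrum, A. Sinclair, Approximating the permanent, SIAM J. Comput. 18 (1989) 1149–1178.

[16] F.V. Fomin, T. Korhonen, Fast FPT-approximation of branchwidth, in: Proceedings of STOC, 2022.

[17] R. Thomas, A Menger-like property of tree-width: the finite case, J. Comb. Theory, Ser. B 48 (1990) 67–76.

[18] P. Bellenbaum, R. Diestel, Two short proofs concerning tree-decompositions, Comb. Probab. Comput. 11 (2002) 541–547.

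[19] J.W.H. Liu, The role of elimination trees in sparse factorization, SIAM J. Matrix Anal. Appl. 11 (1990) 134–172.

[20] A. Darwiche, Recursive conditioning, Artif. Intell. 126 (2001) 5–41.
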